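# Stopping Exactly at Herd Immunity: An Information Threshold in a Mean-Field Game of Presymptomatic Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epidemic mean-field game of Olmez et al., an agent either knows her infection status or learns it only from symptoms. This paper gives each agent a noisy private sensor and asks whether voluntary isolation can remove the overshoot of the herd immunity threshold. The population is homogeneous, and the sensor is memoryless and never conclusive. The answer depends on the sensor's Rényi divergence rate $D_{3/2}$ and the symptom onset rate $\mu$. If $D_{3/2}<3\mu$, every equilibrium overshoots. If $D_{3/2}>3\mu$, there is an open set of initial states, just above the threshold, from which every equilibrium ends *exactly* at the threshold. For any fixed susceptible fraction above the threshold, a sufficiently strong sensor has the same effect. For small outbreaks with negligible seeds, the Kermack–McKendrick factor $2$ in the final size falls to $1$ at the transition, with an explicit crossover for the Gaussian sensor. Existence of equilibria is proved for that sensor in a low-prevalence regime that includes both sides of the transition.

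## I. Introduction

Why does an epidemic not stop when it reaches herd immunity? Those who are infectious at that moment go on to infect others, and the susceptible fraction overshoots the threshold. Kermack and McKendrick [3] showed that a small outbreak infects about twice as many people as herd immunity requires.

The mean-field game (MFG) of Olmez et al. [1] suggests information as a remedy. Its agents dislike infecting others. When they know their own status, the infected isolate and there is no epidemic. When they see only symptoms, they can spread the virus unknowingly. This paper concerns the cases in between: *how good must a private health sensor be for voluntary isolation to remove the overshoot?*

We consider a homogeneous population and a memoryless sensor with no conclusive readings, such as a wearable device or repeated imperfect tests. Let $D_{3/2}$ be its Rényi divergence rate of order $3/2$, and let $\mu$ be the symptom onset rate. There are two main conclusions.

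**An information threshold:** If $D_{3/2}<3\mu$, every equilibrium overshoots. If $D_{3/2}>3\mu$, the overshoot is exactly zero when the epidemic starts just above the threshold, with a small seed and a positive dead fraction. Any given initial state above the threshold leads to zero overshoot once the sensor is strong enough. The critical value $3\mu$ involves neither transmissibility, nor health costs, nor discounting.

**The size of a small outbreak:** Consider small outbreaks with negligible seeds and positive initial recovered and dead fractions. The Kermack–McKendrick factor remains $2$ for every sensor below the critical value and equals $1$ above it. For the Gaussian sensor, the passage from $2$ to $1$ follows the overshoot formula of a damped second-order system.

These statements hold for every equilibrium and do not require uniqueness. Existence is proved only for the Gaussian sensor, with small seeds and positive initial recovered and dead fractions, when either the outbreak is small or the sensor is strong.

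The closest works are [1], which derives the equilibrium equations, and its sequel [2], which argues from a stationary environment that uninformed agents stay active at low prevalence. Neither determines the final size under partial observation. In [4], equilibrium distancing reduces the final size but leaves an overshoot. In the feedback model [5], the overshoot vanishes in the limit of infinitely strong response. A response proportional to a power of prevalence is postulated in [6], whereas here such a power is derived from filtering and optimality. Imperfect testing and signals are studied in [7]–[9], and unobserved immunity in [10]. The filter below is a controlled version of Shiryaev's statistic [11], and its tail exponent is the one familiar from Kesten and Goldie [12]. To our knowledge, the exact absence of overshoot in this game and the threshold at order $3/2$ are new.

Sec. II sets up the game. Sec. III describes who isolates, and Sec. IV gives the results on the final size. All proofs are collected in the Appendix.

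## II. Problem formulation: Modeling

### A. Model for a single agent

**Dynamics:** As in [1], an agent is susceptible ($\mathsf s$), presymptomatic ($\mathsf a$), symptomatic ($\mathsf i$), recovered ($\mathsf r$) or dead ($\mathsf d$). With activity level $U_t\in[0,1]$, her transition rates are
$$
\mathsf s\xrightarrow{\lambda\beta_tU_t}\mathsf a\xrightarrow{\ \mu\ }\mathsf i,\qquad 
\mathsf i\xrightarrow{\lambda^{\rm IR}}\mathsf r,\qquad 
\mathsf i\xrightarrow{\lambda^{\rm ID}}\mathsf d .
$$
Here $\lambda$ and $\mu$ are the rates $\lambda^{\rm SA}$ and $\lambda^{\rm AI}$ of [1]. The population fractions are $s_t,a_t,i_t,r_t,d_t$.

**Costs:** Activity earns $\alpha_t$ per unit time. For an infected agent it also carries an altruistic cost of $1$ per unit time. The discount rate is $\gamma$. A symptomatic agent isolates and has a constant continuation cost $\phi$, written $\bar\phi(\mathsf i)$ in [1].

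**Assumption 1.** The parameters $\lambda,\mu,\lambda^{\rm IR},\lambda^{\rm ID},\gamma,\phi$ are positive and common to all agents, and $\lambda>\mu$. Also $s_0,a_0>0$. Agents initially in $\mathsf s$ or $\mathsf a$ share the same prior, and the others know their state.

**Information structure:** An agent observes her symptoms and a private sensor. Let $(\mathcal G_t)$ be the filtration of the sensor record, with any private randomization included in $\mathcal G_0$. Throughout, $\mathsf P$ and $\mathsf E$ refer to the law of the record of an uninfected agent. Infection at time $u$ multiplies the likelihood of the record up to time $t$ by $\Lambda_t/\Lambda_u$.

**Assumption 2.** $\Lambda$ is strictly positive, $\mathsf E\Lambda_t=1$, and $\log\Lambda$ is a Lévy process relative to $(\mathcal G_t)$.

The Rényi divergence rate of order $k\ne1$ is
$$D_k=\frac{1}{k-1}\log\mathsf E\Lambda_1^k .$$
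Three examples are the following.

1. *No sensor.* Here $\Lambda\equiv1$, which is the partially observed game of [1].
2. *Gaussian sensor.* The observation $Y$ is a standard Brownian motion that acquires drift $\sigma$ upon infection. Then $\Lambda_t=e^{\sigma Y_t-\sigma^2t/2}$ and $D_k=k\sigma^2/2$.
3. *Repeated tests.* Tests arrive at Poisson rate $\nu$, with true and false positive probabilities $P_1,P_0\in(0,1)$. Then
$$D_{3/2}=2\nu\big[P_1^{3/2}P_0^{-1/2}+(1-P_1)^{3/2}(1-P_0)^{-1/2}-1\big].$$

A control is a $[0,1]$-valued progressively measurable process $U$, followed until symptoms appear. Put $\Gamma_t=e^{-\mu t}\Lambda_t$ and $\Gamma_{u,t}=\Gamma_t/\Gamma_u$. Conditioning on the infection time gives the unnormalized probabilities $S_t,A_t$ of the states $\mathsf s,\mathsf a$:
$$
S_t=s_0e^{-\lambda\int_0^t\beta_uU_u\,du},\qquad N_t:=\lambda\beta_tU_tS_t,\tag{1}
$$
$$
A_0=a_0,\qquad A_t=\Gamma_{t',t}A_{t'}+\int_{t'}^t\Gamma_{u,t}N_u\,du\quad(t'\le t).\tag{2}
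$$
An agent without symptoms believes she is infected with probability $A_t/(S_t+A_t)$. Her objective is to minimize
$$
\mathsf J(U;\beta,\alpha)=\mathsf E\int_0^\infty e^{-\gamma t}\Big\{U_t\big[(1-\alpha_t)A_t-\alpha_tS_t\big]+\mu\phi A_t\Big\}dt.\tag{3}
$$

### B. Model for the mean-field

We have $s_t=\mathsf ES_t$ and $a_t=\mathsf EA_t$. The two mean-field processes of [1] are
$$
\beta_t=\mathsf E[U_tA_t],\qquad \alpha_t=r_t+\mathsf E[U_t(S_t+A_t)].\tag{4}
$$
Let $q_t=\mathsf E[(1-U_t)A_t]$ and $f_t=\mathsf E[(1-U_t)S_t]$ be the isolated presymptomatic and susceptible fractions. With incidence $n_t=\mathsf EN_t$,
$$
\dot s=-n,\qquad \dot a=n-\mu a,\qquad n=\lambda(a-q)(s-f).\tag{5}
$$
The herd immunity threshold is $s^*=\mu/\lambda$. Writing $x_t=s_t-s^*$, we obtain
$$
\dot a/a=\lambda x-\lambda(s-f)\,q/a-\lambda f.\tag{6}
$$

### C. Mean-field game problem

**Definition 1.** A mean-field equilibrium (MFE) consists of measurable functions $\beta,\alpha:[0,\infty)\to[0,1]$ and a minimizer $U$ of (3) for which (4) holds.

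In any MFE, $a_t>0$ and $\mu\int_0^\infty a\le1$. Since $a$ is Lipschitz, $a_t\to0$. Moreover,
$$
s_0e^{-\lambda/\mu}\le S_t\le1,\qquad r_t\le\alpha_t\le1-i_t-d_t,\tag{7}
$$
and $r_t,d_t>0$ for $t>0$.

**Notation:** $\mathsf E[\xi;B]$ means $\mathsf E[\xi1_B]$. Statements about controls, mean-field processes and derivatives hold almost everywhere.

## III. Optimality conditions: Who isolates

### A. Solution for the single agent

The following two-sided description of an optimal control is all that the final-size results require.

**Proposition 1.** Let $K=\phi+1/\mu+1/\gamma$. Every minimizer of (3) satisfies
$$
U_t=\begin{cases}0&\text{if }(1-\alpha_t)A_t>\alpha_tS_t,\\ 1&\text{if }(1-\alpha_t)A_t<(\alpha_t-\lambda K\beta_t)S_t.\end{cases}
$$

In an MFE, this and (7) have two consequences. First, at any time when $i_t+d_t\ge1/b_+$,
$$
U_t=0\quad\text{on }\{A_t>b_+\}.\tag{8}
$$
Second, since $\beta_t\le a_t\to0$, there is $b_->0$ such that for all large $t$,
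$$
U_t=1\quad\text{on }\{A_t<b_-\}.\tag{9}
$$
Whenever (9) holds, $q_t\le\mathsf E[A_t;A_t\ge b_-]$ and $f_t\le a_t/b_-$.

### B. Isolation in the population

At low prevalence an agent needs a long run of alarming readings before she isolates, and her symptoms usually arrive first. This race is described by the exponent
$$p_*=\sup\{p\ge0:\ \mathsf E\Gamma_1^{1+p}\le1\}.$$
The set in braces is a closed interval, by convexity and Fatou's lemma. Since $\log\mathsf E\Gamma_1^{3/2}=(D_{3/2}-3\mu)/2$, we have $p_*<1/2$ if and only if $D_{3/2}>3\mu$. For the Gaussian sensor, $p_*=2\mu/\sigma^2$.

**Proposition 2.** Consider an MFE.

1. Let $k\ge1$ and $\epsilon>0$ satisfy $\varrho:=e^\epsilon\|\Gamma_1\|_k<1$. Suppose (9) holds at time $t$ and
$$e^{\epsilon u}a_u\le2e^{\epsilon t}a_t\quad\text{for all }u\le t.\tag{10}$$
Then $q_t\le b_-^{1-k}a_t^k\,\chi(b_-/a_t)$. The function $\chi$ depends only on $k,\epsilon,\lambda,\mu$ and the sensor. It is bounded by $2^k(1+\lambda/|\log\varrho|)^k$ and decreases to $0$ at infinity.

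2. For each $p>p_*$ there are $c,\ell>0$, depending only on $p,\mu$ and the sensor, with the following property. Suppose (8) holds at time $t$ with $b_+\ge1$. If $0<z\le1$ and $a\ge z$ on the interval $[t-\ell(1+\log(2b_+/z)),\,t]\subset[0,\infty)$, then
$$q_t\ge c\,b_+^{-p}z^{1+p}.$$
If $D_{1/2}\ge8\mu$, this property holds with $p=1/4$, $c=1/8$ and $\ell=1/(4\mu)$.

## IV. Mean-field game: The final size

### A. The information threshold

The main result is the following.

**Proposition 3.** Every MFE satisfies $s_\infty\le s^*$, together with the following statements.

1. If $D_{3/2}<3\mu$, then $s_\infty<s^*$.

2. Suppose $D_{3/2}>3\mu$. For each $m\in(0,1)$ there is $\delta>0$, depending only on $m,\lambda,\mu$ and the sensor, such that $s_\infty=s^*$ whenever
$$d_0\ge m,\qquad 0<x_0\le\delta,\qquad a_0\le x_0^2.$$

3. For each $x_0>0$ there is a finite $\bar D\ge8\mu$, depending only on $x_0$ and the four transition rates, such that $s_\infty=s^*$ whenever $D_{1/2}\ge\bar D$.

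4. In cases 2 and 3, if $p_*>0$, then as $t\to\infty$,
$$a_t=t^{-1/(1-p_*)+o(1)},\qquad s_t-s^*=t^{-p_*/(1-p_*)+o(1)}.$$

**Remark 1.** The order $3/2$ has a simple heuristic explanation. Prop. 2 suggests $\dot a/a\approx\lambda x-Ca^{p_*}$. A small unmitigated outbreak has $a$ of order $x^2$, so isolation dominates when $2p_*<1$. The relevant moment of $\Gamma_1$ therefore has order $1+1/2$.

**Remark 2.** For the Gaussian sensor the critical value is $\sigma^2=4\mu$. For tests with $P_1=0.8$ and $P_0=0.01$ it is $\nu\approx0.24\mu$. Part 3 allows any seed and includes a new virus, with $s_0+a_0=1$. Beyond $\bar D$, improving the sensor prevents no further infections: their total stays at $x_0$, although it is zero in the fully observed game [1].

### B. Small outbreaks

Fix the rates, the costs, $i_0=0$ and $d_0\in(0,1-s^*)$. Let $x_0\downarrow0$ with $a_0=o(x_0^2)$, the remaining agents being recovered. For each such initial state take any MFE, and set
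$$F=\frac{s_0-s_\infty}{s_0-s^*}.$$

**Proposition 4.**

1. For a fixed sensor with $D_{3/2}<3\mu$, $F\to2$.

2. For a fixed sensor with $D_{3/2}>3\mu$, $F=1$ for all small $x_0$.

3. For the Gaussian sensor with $\sigma^2=4\mu(1+w/|\log x_0|)$ and fixed $w\in\mathbb R$,
$$
F\to\begin{cases}1+\exp\!\Big(-\dfrac{\pi\zeta}{\sqrt{1-\zeta^2}}\Big)&\text{if }\zeta<1,\\[2mm] 1&\text{if }\zeta\ge1,\end{cases}
\qquad \zeta=e^w\sqrt{\frac{d_0}{4\pi(1-d_0)}}.
$$

**Remark 3.** After a change of clock, the outbreak converges to a linear oscillator with damping ratio $\zeta$. The classical factor $2$ is the undamped case. The fraction $d_0$ appears because $\alpha_t\approx1-d_0$ is the belief at which an agent starts to isolate.

### C. Existence of equilibria

**Proposition 5.** Consider the Gaussian sensor. Fix the rates, the costs, $\sigma_0>0$ and $m\in(0,1/2)$. There is $\varepsilon>0$ such that an MFE exists whenever
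$$\sigma\ge\sigma_0,\qquad r_0,d_0\ge m,\qquad x_0>0,\qquad a_0\le\varepsilon,$$
and either $x_0\le\varepsilon$ or $\sigma\ge1/\varepsilon$.

For the Gaussian sensor, this supplies equilibria in every case of Props. 3 and 4. In particular, for $\sigma^2\ne4\mu$, *some initial state admits an MFE with $s_\infty=s^*$ if and only if $\sigma^2>4\mu$.*

## V. Conclusions and directions for future work

In this game, noisy private information cannot stop an epidemic short of herd immunity, but a finite information rate can stop it exactly there. Near the threshold, the transition occurs at $D_{3/2}=3\mu$.

The case of equality is treated only for small outbreaks with the Gaussian sensor. Existence outside the range of Prop. 5, including for repeated tests, is not proved. It would also be useful to allow recovery without symptoms, as in [2], and finite populations, where extinction cuts off the power-law tail.

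## Appendix

### A. Proof of Prop. 1

For an optimal $U$, take progressively measurable versions of
$$
V^a_t=\mathsf E\Big[\int_t^\infty e^{-\gamma(u-t)}\Gamma_{t,u}\big((1-\alpha_u)U_u+\mu\phi\big)du\,\Big|\,\mathcal G_t\Big],
$$
$$
V^s_t=\mathsf E\Big[\int_t^\infty e^{-\gamma(u-t)}\frac{S_u}{S_t}U_u(\lambda\beta_uV^a_u-\alpha_u)\,du\,\Big|\,\mathcal G_t\Big].
$$
By (2) and Fubini's theorem, the cost remaining at time $t$ is $S_tV^s_t+A_tV^a_t$. With $\phi_a=\mu\phi/(\gamma+\mu)$, we have $\phi_a\le V^a\le\phi+1/\mu$ and $V^s\ge-1/\gamma$.

On any event in $\mathcal G_t$, the agent may switch to permanent isolation at remaining cost $A_t\phi_a$. Optimality gives $S_tV^s_t+A_tV^a_t\le A_t\phi_a$, so $V^s\le0$. Thus $0\le V^a-V^s\le K$.

Now perturb $U$ in the direction $\Delta=U'-U$, where $U'$ is a control. The derivative of $S_t$ is $-S_t\int_0^t\lambda\beta\Delta$. It is bounded by $\lambda t$, so discounting permits differentiation under the integral. The direct running cost, the new infections and the depletion of $S$ together give the derivative $\mathsf E\int_0^\infty e^{-\gamma t}\Delta_tM_t\,dt$, where
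$$M=(1-\alpha)A-\alpha S+\lambda\beta S(V^a-V^s).$$
This derivative is nonnegative. Taking $U'=1_{\{M<0\}}$ shows that $U=1$ on $\{M<0\}$ and $U=0$ on $\{M>0\}$. The bounds on $V^a-V^s$ complete the proof. ∎

### B. Proof of Prop. 2

**Proof of Part 1:** Since $N_u\le\lambda a_u$, equations (2) and (10) give $A_t\le a_tW_t$, where
$$W_t=2e^{\epsilon t}\Gamma_t+2\lambda\int_0^te^{\epsilon u}\Gamma_{t-u,t}\,du.$$
Note that $\|e^{\epsilon u}\Gamma_u\|_k=\varrho^u$. The first term tends to zero in $L^k$. Its $k$th powers are uniformly integrable on bounded time intervals because $\Lambda$ is an $L^k$ martingale. By time reversal of Lévy increments, the second term is stochastically dominated by $2\lambda\int_0^\infty e^{\epsilon u}\Gamma_u\,du$. By Minkowski's inequality, this has $L^k$ norm at most $2\lambda/|\log\varrho|$.

Hence $\{W_t^k\}$ is uniformly integrable. Set $\chi(y)=\sup_t\mathsf E[W_t^k;W_t\ge y]$ and use $q_t\le b_-^{1-k}\mathsf E[A_t^k;A_t\ge b_-]$.

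**Proof of Part 2:** We first find $c',\ell>0$ such that, for each $y\ge1$,
$$
\mathsf E[\Gamma_L;\Gamma_L\ge y]\ge c'y^{-p}\quad\text{for some }L\le\ell(1+\log y).\tag{11}
$$
Suppose that $\mathsf E[\Gamma_L;\Gamma_L\ge y]<y^{-p}$ for all $L>0$ and $y>1$. For $p_*<p'<p$, integration in $y$ then gives $\mathsf E\Gamma_L^{1+p'}\le1+p'/(p-p')$ for all $L$. This is impossible, since $\mathsf E\Gamma_1^{1+p'}>1$.

So there are $L_0>0$ and $y_0>1$ with $\mathsf E[\Gamma_{L_0};\Gamma_{L_0}\ge y_0]\ge y_0^{-p}$. Multiplying this inequality over $\lceil\log y/\log y_0\rceil$ independent increments proves (11) with $c'=y_0^{-p}$.

If $h:=D_{1/2}/2\ge4\mu$, take $L=(1+\log y)/(4\mu)$. Since $\mathsf E\Gamma_L^{1/2}\le e^{-hL}$,
$$\mathsf E[\Gamma_L;\Gamma_L\ge y]\ge e^{-\mu L}-\sqrt y\,e^{-hL}\ge(e^{-1/4}-e^{-1})y^{-1/4}.$$
Thus (11) holds with $p=1/4$ and $c'=0.4$.

Finally take $y=2b_+/z$ in (11). By (8), (2) and Jensen's inequality applied to $A_{t-L}$, which is independent of $\Gamma_{t-L,t}$,
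$$
q_t\ge\mathsf E(A_t-b_+)_+\ge\mathsf E(a_{t-L}\Gamma_L-b_+)_+\ge\frac z2\,\mathsf E[\Gamma_L;\Gamma_L\ge y].
$$
The claim follows with $c=2^{-1-p}c'$, which exceeds $1/8$ in the special case. ∎

### C. Proof of Prop. 3

**Step 1: Consequences of $s_\infty\ge s^*$.** Assume $s_\infty\ge s^*$. We first show that $e^{\epsilon t}a_t$ is unbounded for every $\epsilon>0$.

Since $\mathsf P(A_t\ge b_-)\to0$ and $A_t>0$, (9) gives $\beta_t>0$ and $n_t\ge(\mu-o(1))\beta_t$ for large $t$. For fixed $L$,
$$
\begin{aligned}
\beta_t&\ge\mathsf E[A_t;A_t<b_-]\\
&\ge\int_0^L\Big(e^{-\mu u}n_{t-u}-\lambda\beta_{t-u}\,\mathsf E[\Gamma_{t-u,t};A_t\ge b_-]\Big)du\\
&\ge(1-o(1))\int_0^L\mu e^{-\mu u}\beta_{t-u}\,du.
\end{aligned}
$$
The last line uses uniform integrability of $\{\Gamma_u\}_{u\le L}$.

If $a_t=O(e^{-\epsilon t})$, then $I=\int_T^\infty e^{\epsilon t/2}\beta_t\,dt$ is positive and finite. Integrating the last display gives
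$$I\ge(1-o(1))\,I\int_0^L\mu e^{(\epsilon/2-\mu)u}du.$$
This is false when $L$, and then $T$, are large.

Hence $g(t)=e^{\epsilon t}a_t$ equals its running maximum at arbitrarily late times. Take $\epsilon<\mu$. At any late time when (10) holds, Prop. 2.1 with $k=1$ and (6) give $\dot g>0$. So, from a late running maximum, $g$ increases as long as (10) holds, and (10) therefore never fails.

We conclude that, for each small $\epsilon$, (10) holds for all large $t$. It follows that $q/a\to0$ and $\dot a/a\to\lambda x_\infty$. Since $a_t\to0$, we must have $x_\infty=0$. In particular, every MFE has $s_\infty\le s^*$.

**Step 2: Proof of Part 1.** Suppose $D_{3/2}<3\mu$ and $s_\infty=s^*$. Step 1 and Prop. 2.1 with $k=3/2$ give $q=o(a^{3/2})$. Hence
$$\dot a/a\ge\lambda x-o(\sqrt a).\tag{12}$$
Since $x\ge0$, this implies $\frac d{dt}\sqrt a\ge-o(a)$. Integrate over $[t,\infty)$ and use $\mu\int_t^\infty a=x_t+a_t$. The result is $\sqrt{a_t}=o(x_t+a_t)$, so $\sqrt{a_t}=o(x_t)$. Then (12) makes $a$ eventually increasing, which contradicts $a_t\to0$.

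**Step 3: A trapping region, and Part 2.** Suppose the property in Prop. 2.2 holds with some $p<1/2$, and (8) holds for $t\ge t_0$. Choose $\delta\in(0,1)$ so that, for $0<x\le\delta$,
$$
\frac1{10\lambda x}>\ell\Big(1+\log\frac{2b_+}{x^2}\Big),\qquad \frac{\mu c}{2b_+^p}\,x^{2p}>5\lambda x.\tag{13}
$$
We claim that
$$
0<x_{t_0}\le\delta,\quad a_{t_0}\le x_{t_0}^2\quad\Longrightarrow\quad a_t<2x_t^2\ \text{ for all }t\ge t_0.\tag{14}
$$
Otherwise, let $t_2>t_0$ be the first time at which $a=2x^2$, and let $t_1$ be the last earlier time at which $a=x^2$. On $[t_1,t_2]$ we have $x>0$ and $x^2\le a\le2x^2$. There (5) gives
$$
\frac d{dt}\frac1x\le2\lambda,\qquad \frac d{dt}\log\frac a{x^2}\le5\lambda x-\mu\frac qa.\tag{15}
$$
The second inequality yields $\log2\le5\lambda x_{t_1}(t_2-t_1)$. Combining it with the first,
$$\frac1{x_{t_2}}\le\Big(\frac5{\log2}+2\Big)\lambda(t_2-t_1)\le10\lambda(t_2-t_1).$$
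Take $t$ slightly below $t_2$ and $z=x_t^2$. By (13), the interval in Prop. 2.2 lies in $[t_1,t]$. On it, $a\ge x^2\ge z$. Therefore $q_t/a_t\ge\frac c2b_+^{-p}x_t^{2p}$.

By (13) and (15), $a/x^2$ is strictly decreasing just before $t_2$. This contradicts the definition of $t_2$ and proves (14).

Since $a_t>0$, (14) prevents $x$ from reaching zero. Step 1 then gives $s_\infty=s^*$. Part 2 is the case $t_0=0$, $b_+=1/m$ and $p\in(p_*,1/2)$.

**Step 4: Proof of Part 3.** Let $\kappa=\lambda^{\rm ID}/(\lambda^{\rm ID}+\lambda^{\rm IR})$, so that $\frac d{dt}(d_t+\kappa i_t)=\kappa\mu a_t$. By Step 1 there is a time $t_1$ with $x_{t_1}=x_0/2$. Since $n\le\lambda a$, for $t\ge t_1$ we have
$$i_t+d_t\ge\kappa\mu\int_0^{t_1}a\ge\kappa s^*x_0/2=:1/b_+ .$$
Assume $h=D_{1/2}/2\ge4\mu$. Choose $\delta\le x_0/4$ as in Step 3, using the sensor-independent constants of Prop. 2.2. Let $t_2$ be a time with $x_{t_2}=\delta$. By (14), it suffices to show that $a_{t_2}\le\delta^2$ for large $h$.

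At any time $t\ge L$ when (8) holds, (2) and $\min(y,b_+)\le\sqrt{b_+y}$ give
$$
\beta_t\le\mathsf E\min(A_t,b_+)\le\lambda\int_{t-L}^t\beta_u\,du+\sqrt{b_+}\,e^{-hL}.\tag{16}
$$
Take $L=h^{-1/2}$, with $h$ so large that $\lambda L\le1/2$, and put $\eta=\sqrt{b_+}e^{-\sqrt h}$. Induction in (16) gives $\beta_t\le2^{-j}+2\eta$ for $t\ge t_1+jL$. Hence $\int_{t_1}^\infty(\beta-2\eta)_+\le2L$. Using $n\le\lambda\beta$,
$$
\frac{x_0}4\le2\lambda L+2\lambda\eta(t_2-t_1),\qquad 
a_{t_2}\le e^{-\mu(t_2-t_1)}+2\lambda L+\frac{2\lambda\eta}\mu .
$$
As $h\to\infty$, the first bound forces $t_2-t_1\to\infty$, and the second then forces $a_{t_2}\to0$. Both limits are uniform once $x_0$ and the rates are fixed.

**Step 5: Proof of Part 4.** Here $0<p_*<1/2$; in case 3 the upper bound follows from $D_{3/2}\ge D_{1/2}\ge8\mu$. Step 1 applies, and $a<2x^2$ for large $t$.

For $0<p<p_*$, convexity gives $\mathsf E\Gamma_1^{1+p}<1$. Prop. 2.1 then yields $q=O(a^{1+p})$.

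For a lower bound, fix $\eta>0$ and let $z=a_t^{1+\eta}$. Since $\dot a/a\to0$, the interval in Prop. 2.2 has length $O(|\log a_t|)=o(t)$, and $a\ge z$ on it for large $t$. Letting $\eta\downarrow0$ and $p\downarrow p_*$, we obtain $q/a=a^{p_*+o(1)}$.

Also $f=O(a)$ and $0\le-\dot x/x\le\lambda\sqrt{2a}$. So for each fixed $p>0$, (6) gives
$$\frac d{dt}\log\frac{a^p}x=p\big(\lambda x-a^{p_*+o(1)}\big).$$
Moreover $\int^\infty x=\infty$, since $\dot x\ge-2\lambda x^2$. At late times there are two cases:

- If $p<p_*$, the derivative is at least $p\lambda x/2$ wherever $a^p\le x$. Hence eventually $a^p\ge x$.
- If $p>p_*$, the derivative is at most $-x$ wherever $a^p\ge x$. Hence eventually $a^p\le x$.

Therefore $a=x^{1/p_*+o(1)}$. Integrating $\dot x=-(\mu+o(1))a$ gives the stated rates. ∎

### D. Proof of Prop. 4

Part 2 follows from Prop. 3.2. For Parts 1 and 3, all error terms below refer to $x_0\to0$ and are uniform in time and in the MFE.

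**Step 1: A priori bounds.** Let $\Phi(s)=s-s^*-s^*\log(s/s^*)$. Since $n\le\lambda as$, the quantity $a+\Phi(s)$ is nonincreasing:
$$a_t+\Phi(s_t)\le a_0+\Phi(s_0).\tag{17}$$
Hence $a=O(x_0^2)$, $x=O(x_0)$ and $\int_0^\infty a=O(x_0)$. By (1), $S_t=s^*+O(x_0)$. Since $r_0$ is bounded below, (9) holds from time zero with a fixed $b_-$, and $f=O(x_0^2)$.

Put $\epsilon=\sqrt{x_0}$. In both parts, $\|\Gamma_1\|_{4/3}$ stays below a constant less than $1$. While (10) holds, Prop. 2.1 and (6) give
$$q/a=O(a^{1/3}),\qquad |\dot a/a|=O(x_0^{2/3})<\epsilon.\tag{18}$$
Then $e^{\epsilon t}a_t$ increases, so (10) and (18) hold for all $t$. At $t_1=1/\epsilon$ we still have $a_{t_1}=o(x_0^2)$ and $x_{t_1}=(1-o(1))x_0$.

**Step 2: The isolated fraction.** We show that for $t\ge t_1$,
$$q/a=k_0\sqrt a+o(x_0).\tag{19}$$
In Part 1 this holds with $k_0=0$, by Prop. 2.1 with $k=3/2$ and a fixed small exponent in (10). In Part 3 we prove it with
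$$k_0=e^w\sqrt{2/(\pi b^*)},\qquad b^*=s^*(1-d_0)/d_0.$$
If $a_t<x_0^4$, then (18) already gives (19). So assume $a_t\ge x_0^4$.

We have $1-\alpha=i+d+q+f=d_0+O(x_0)$. By Prop. 1, $U=1$ when $A<b^*-o(1)$, and $U=0$ when $A>b^*+o(1)$. Also $\beta=(1-o(1))a$ and $U\ge1-A/b_-$. Thus, at all times,
$$(1-o(1))\mu a-\epsilon A\le N\le(1+o(1))\mu a.$$
Extend the Brownian motion $Y$ to negative times, and set
$$W^\pm=\mu\int_0^\infty e^{\pm2\epsilon u}\Gamma_{t-u,t}\,du.$$
Integrating $\frac d{dt}(A/\Gamma)=N/\Gamma$ and using (18), we obtain
$$(1-o(1))a_tW^--R\le A_t\le(1+o(1))a_tW^++R.$$
Here $R\ge0$ accounts for $a_0\Gamma_t$ and the integral over $u>t$. Its mean is $O(e^{-\mu t_1})$, which is smaller than every power of $x_0$.

Dufresne's identity [13] states that, for $\theta>0$, $\int_0^\infty e^{\sigma Y_u-\theta u}du$ has the law of $2/(\sigma^2T)$, where $T$ is gamma distributed with shape $2\theta/\sigma^2$ and scale $1$. So $W^\pm$ has the law of $2\mu/(\sigma^2T_\pm)$, where $T_\pm$ has shape $1+p_\pm$ and
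$$p_\pm=\frac{2(\mu\mp2\epsilon)}{\sigma^2}=\frac12-\frac{w+o(1)}{2|\log x_0|}.$$
For fixed $b>0$ and $z=(\frac12+o(1))a_t$,
$$
\mathsf E\Big[\frac z{T_\pm};\frac z{T_\pm}\ge b\Big]
=\frac{z\int_0^{z/b}y^{p_\pm-1}e^{-y}dy}{\int_0^\infty y^{p_\pm}e^{-y}dy}
=(1+o(1))\sqrt{\frac2{\pi b}}\;a_t^{1+p_\pm}.
$$
Fix a small $\eta>0$. The variable $(1-U)A$ lies between two nondecreasing Lipschitz functions of $A$ that themselves lie between $A1_{\{A\ge b^*+\eta\}}$ and $A1_{\{A\ge b^*-\eta\}}$. The term $R$ changes their expectations by $O(\mathsf ER)$. Letting $\eta\downarrow0$ places $q/a$ between the two values $(1+o(1))\sqrt{2/(\pi b^*)}\,a^{p_\pm}$.

Finally, $y=\sqrt a/x_0$ is bounded, and
$$a^{p_\pm}=x_0e^{w+o(1)}y^{1+o(1)}=x_0(e^wy+o(1)).$$
This proves (19).

**Step 3: The oscillator.** Put $\xi=x/x_0$ and $y=\sqrt a/x_0$. Use the clock $\tau=\int_{t_1}^t\sqrt{a_u}\,du$, with range $[0,\tau_\infty)$. By (5), (6) and (19),
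$$\xi'=-\mu y+o(1),\qquad y'=\tfrac12(\lambda\xi-\mu k_0y)+o(1),$$
and the initial value tends to $(1,0)$. The limiting solution $(\bar\xi,\bar y)$ satisfies
$$\bar\xi''+2\zeta\omega\bar\xi'+\omega^2\bar\xi=0,\qquad \omega^2=\lambda\mu/2,\qquad \zeta=k_0\sqrt{s^*/8}.$$
This $\zeta$ is $0$ in Part 1 and has the stated value in Part 3. Recall that $y>0$, and that $(\xi,y)\to(1-F,0)$ as $\tau\uparrow\tau_\infty$, with $F\ge1$.

Suppose $\zeta<1$, and let $\tau^*=\pi/(\omega\sqrt{1-\zeta^2})$. Then $\bar y$ is positive on $(0,\tau^*)$ and negative on $(\tau^*,2\tau^*)$. Gronwall's inequality gives $\limsup\tau_\infty\le\tau^*$. At any limit point of $\tau_\infty$ we have $\bar y=0$ and $\bar\xi\le0$, so $\tau_\infty\to\tau^*$. Therefore
$$1-F\to\bar\xi(\tau^*)=-e^{-\pi\zeta/\sqrt{1-\zeta^2}}.$$

If $\zeta\ge1$, the linear system is exponentially stable, so $\xi-\bar\xi=o(1)$ uniformly on $[0,\tau_\infty)$. Since $\bar\xi\ge0$, we get $F\to1$. ∎

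### E. Proof of Prop. 5

We use three standard facts. In the first two, $\mathcal L$ is $\frac12\partial_y^2$ plus first- and zeroth-order terms with bounded measurable coefficients on a space-time rectangle. The estimates hold on a smaller rectangle, with constants depending only on the rectangles and the coefficient bounds.

- If $u$ is a strong solution of $\partial_tu+\mathcal Lu=g$, then $u$ and $\partial_yu$ have Hölder norms at most $C(\|u\|_\infty+\|g\|_\infty)$ [15].
- A nonnegative measure solution of $\partial_t\rho=\mathcal L^*\rho$ has a density whose Hölder norm is at most $C$ times its mass on the larger rectangle [16].
- An SDE with bounded measurable drift and constant nonzero diffusion coefficient has a unique strong solution [17].

They are applied in the variables $y=\log z$ and $\sigma^2t$. This makes supremum and spatial bounds uniform in $\sigma\ge\sigma_0$. Below, $C$ depends only on the quantities fixed in the proposition.

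Let $\eta>0$ be small, assume $a_0\le\eta$, and put $B=[0,\eta]\times[m,1-m]$. Fix a time Hölder exponent for which the estimates above hold. Let $\mathcal K$ consist of the paths $(\beta,\alpha)$ in $B$ whose Hölder seminorm on each unit interval is at most $H$. This set is convex, and compact under locally uniform convergence.

**Step 1: The best response.** Fix $(\beta,\alpha)\in\mathcal K$. The odds $Z=A/S$ satisfy
$$dZ=\big(\lambda\beta U(1+Z)-\mu Z\big)dt+\sigma Z\,dY.$$
The optimal remaining cost is $S_tv(t,Z_t)$, where $v(t,z)$ is the infimum of $V^s_t+zV^a_t$ over controls started at time $t$. Hence $v$ is continuous and concave in $z$, with slopes in $[\phi_a,\phi+1/\mu]$ and $-1/\gamma\le v\le\phi_az$.

By dynamic programming [14], $v$ is a viscosity solution of
$$
\partial_tv+\tfrac12\sigma^2z^2v_{zz}-\mu zv_z-\gamma v+\mu\phi z+\min\{0,(1-\alpha_t)z-\alpha_t+\lambda\beta_tG\}=0,
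$$
where $G=(1+z)v_z-v$. Locally in $z>0$, this is a uniformly parabolic semilinear equation whose nonlinearity is Lipschitz in $(z,v,v_z)$ and Hölder in $t$. Its Dirichlet problems have classical solutions [15], so $v$ is classical by comparison. Concavity and the bounds on $v$ give $0\le G\le K$.

Differentiating in $z$ shows that $v_z$ solves a linear equation with the same principal part and locally bounded coefficients. Interior estimates give $|G_z|\le C$ on $I=[m/2,1/m]$. They also give a time Hölder bound for $G$ on $I$ that does not depend on $H$.

For $(b,c)\in B$ and small $\eta$, the function
$$z\mapsto(1-c)z-c+\lambda bG(t,z)$$
is negative to the left of $I$, positive to its right, and has slope at least $m/2$ on $I$. Its unique zero $z_t(b,c)$ is therefore $C$-Lipschitz in $(b,c)$ and Hölder in $t$, independently of $H$.

The feedback $U_t=1_{\{Z_t<z_t(\beta_t,\alpha_t)\}}$ has a unique strong solution, by localization in $\log Z$. There is no explosion, because $Z_t\ge Z_0\Gamma_t$ and the drift has linear growth. Itô's formula for $e^{-\gamma t}S_tv(t,Z_t)$, together with $|Sv|\le C(S+A)$, verifies that $U$ is optimal.

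**Step 2: The population.** Let $\rho_t(dz)=\mathsf E[S_t;Z_t\in dz]$ under this feedback. It solves the forward equation of $Z$ with killing rate $\lambda\beta U$. Since $\beta\le\eta$, we have $\int z\,\rho_t(dz)=a_t\le C\eta$. Hence $\rho_t([m/8,\infty))\le C\eta$.

For small $\eta$, $Z_0<m/8$, so on $z>m/8$ the solution extends by zero to negative times. On $[m/4,1/m]$ it therefore has a density bounded by $C\eta$ for all $t\ge0$. This density has a time Hölder bound independent of $H$.

**Step 3: The fixed point.** With $r_t$ the recovered fraction under this feedback, define
$$
\mathcal T_t(b,c)=\Big(\eta\wedge\int_0^{z_t(b,c)}z\,\rho_t(dz),\ \ r_t+\int_0^{z_t(b,c)}(1+z)\,\rho_t(dz)\Big).
$$
This maps $B$ into $B$, because $r_0,d_0\ge m$. By Steps 1 and 2, its Lipschitz constant is at most $C\eta$. Fix $\eta$ so that this is at most $1/2$, and let $(\beta'_t,\alpha'_t)$ be the unique fixed point.

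The map $\mathcal T_t$ is Hölder in $t$, independently of $H$. To see this, split each integral with a smooth cutoff equal to $1$ below $m/4$ and $0$ above $m/2$. The lower part is Lipschitz in time by Itô's formula, and Steps 1 and 2 control the upper part. Thus $(\beta',\alpha')\in\mathcal K$ if $H$ is large.

The map $(\beta,\alpha)\mapsto(\beta',\alpha')$ is also continuous. If the inputs converge, discounting makes the costs converge uniformly in $U$. Hence $v$ converges, and by concavity so do $v_z$ and the thresholds. The drifts of $\log Z$ then converge almost everywhere and locally boundedly. A localized Girsanov transformation gives convergence of $\rho_t$ in total variation. Consequently $s_t$, $r_t$, $\mathcal T_t$ and its fixed point converge.

Schauder's theorem now gives a path with $(\beta',\alpha')=(\beta,\alpha)$. It satisfies (4), except that $\beta_t=\eta\wedge\mathsf E[U_tA_t]$.

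**Step 4: Removing the truncation.** It suffices to show $a_t\le\eta$. The derivations of (16) and (17) remain valid when $\beta_t\le\mathsf E[U_tA_t]$.

If $x_0$ and $a_0$ are small, (17) gives the bound.

If $\sigma$ is large, use (16) with $b_+=1/m$, $h=\sigma^2/8$ and $L=h^{-1/2}\le1/(2\lambda)$. On $[0,L]$ we have $\beta\le a\le2a_0$. Therefore
$$
\sup_t\beta_t\le2\max\big(a_0,\ m^{-1/2}e^{-\sqrt h}\big),\qquad 
\sup_ta_t\le\max\Big(a_0,\ \frac\lambda\mu\sup_t\beta_t\Big).
$$
In both cases $a_t\le\eta$ once $\varepsilon$ is small enough, and the fixed point is an MFE. ∎
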